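\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poisson}}

\begin{document}

\title{\textbf{Sharp Error Bounds and Consistency Thresholds for Null Models in Multi-Layer Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modularity based community detection in a multi-layer network starts from a fitted null model, often a version of the Chung--Lu expected degree model. Paul and Chen showed that closed form estimators of the degree parameters are uniformly consistent when self-loops are allowed and the layers have at least of the order of $N\log N$ expected edges, where $N$ is the number of nodes. We bound the tail of the largest estimation error from above and from below by one explicit function, up to constants. The bounds hold for any number of nodes and layers and any amount of degree heterogeneity, with or without self-loops. For parameters bounded away from one, they give a necessary and sufficient condition for uniform consistency. A single layer or a shared degree network needs only a diverging number of edges. With $M$ layers of independent degrees, it is enough that each has many more than $\log^2(2M)$ edges, and in the worst case no estimator can do with fewer. We also find the limit laws of the error in sparse networks, and we show that the estimators are rate optimal at each individual parameter value, provided that no layer is nearly empty.
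\end{abstract}

\section{Introduction}

A multi-layer network records several types of relations among the same $N$ nodes. To find communities in it, one compares the observed edges with those predicted by a null model that accounts for the degrees and nothing else \citep{ng04}. \citet{pc16} extended the expected degree model of \citet{cl02} to $M$ layers in two ways. In their independent degree (ID) model a node has one parameter per layer. In their shared degree (SD) model it has a single parameter. Both models are fitted by dividing a degree by the square root of the total degree.

Theorems 1--3 of \citet{pc16} state that these estimators are uniformly consistent. For one layer, and for the SD model, they require an average expected degree of at least $C\log N$ per layer. For the ID model they require $CN\log(MN)$ expected edges in every layer. The theorems state no rate and do not cover bounded degrees. Consistency for networks without self-loops is left open there.

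Other work on the single layer estimator treats its moments \citep{arc12}, its closeness to the maximum likelihood estimator \citep{pw12}, and the asymptotic normality of individual coordinates under a power law \citep{ow12}. More is known about the related $\beta$-model, where error is measured on a logarithmic scale. For bounded parameters, \citet{cds11} proved uniform consistency and \citet{nb24} proved a minimax lower bound in the maximum norm. For sparse networks, \citet{fjty26} found the minimax rate for one coordinate. They also proved uniform consistency when the weights satisfy $\theta_{\max}\to0$ and $\theta_{\min}^2\sum_i\theta_i\gg\sqrt{\log N}$. \citet{jf24} gave lower bounds for single degree parameters in mixed membership models. These results do not determine the size of the largest error at a given parameter value.

Results of that type exist for count data, and they are the closest precedents for our approach. \citet{ck23} and \citet{bv24} found dimension free rates for the largest deviation among independent binomial proportions, and \citet{ckl26} treat multinomial data. \citet{kcg24} found local rates, and in some regimes sharp constants, for testing Poisson means in the maximum norm. The scale $t_*$ defined below is the network counterpart of their rates. In a network, however, the degrees are dependent and are divided by a random quantity. The random denominator creates a second way for the estimator to fail, which appears as a separate term in our bounds.

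This paper makes three contributions.
\begin{itemize}
\item We prove matching finite sample upper and lower bounds on the tail of the largest error (Theorem \ref{thm:tail}). They replace the sufficient conditions of \citet{pc16} by a necessary and sufficient one (Corollary \ref{cor:iff}), and they cover networks without self-loops.
\item We find the limit laws of the largest error in sparse networks, including the exact constant (Theorem \ref{thm:limit}).
\item We prove a lower bound for all estimators at each parameter value (Theorem \ref{thm:opt}). It identifies the weakest condition on the numbers of edges under which consistent estimation is possible (Corollary \ref{cor:edges}).
\end{itemize}

Section 2 gives the models, the tail bounds and the consistency criterion. Limit laws are in Section 3 and optimality is in Section 4. Section 5 discusses the scope of the results. All proofs are in the Appendix.

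\section{Multi-layer null models: estimation error and consistency}

\subsection{Models and estimators}

One notation covers all three models. Partition the $M$ layers into $G$ groups. Group $g$ has degree parameters $\theta^{(g)}_1,\ldots,\theta^{(g)}_N\in[0,1]$, and its layers have weights $\beta_m\ge0$ that sum to one. The adjacency matrices are symmetric, with independent entries
\begin{equation}
A_{ij}^{(m)}\sim \mathrm{Bernoulli}\big(\theta_i^{(g)}\theta_j^{(g)}\beta_m\big),\qquad i\le j,\quad m\text{ in group }g. \label{model}
\end{equation}
The ID model is the case $G=M$, the SD model is $G=1$, and the single layer model is $G=M=1$. In the version without self-loops we set $A_{ii}^{(m)}=0$. \emph{Every result below holds for both versions.}

The estimators of \citet{pc16} are
\begin{equation}
\hat\theta_i^{(g)}=\frac{k_i^{(g)}}{\sqrt{2L_g}},\qquad\text{where}\quad k_i^{(g)}=\sum_{m\text{ in }g}\sum_jA_{ij}^{(m)},\quad 2L_g=\sum_ik_i^{(g)}, \label{est}
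\end{equation}
with $0/0=0$. In the SD model they also set $\hat\beta_m=L^{(m)}/L_1$, where $2L^{(m)}=\sum_{i,j}A_{ij}^{(m)}$. We study the largest error
\[
R=\|\hat\theta-\theta\|_\infty=\max_{g,i}|\hat\theta_i^{(g)}-\theta_i^{(g)}|.
\]
Write
\[
s_g=\sum_i\theta_i^{(g)},\qquad b_g=\max_i\theta_i^{(g)},\qquad \cL_g=s_g^2/2,\qquad \cL'=\min_g\cL_g .
\]
Up to an error of at most $s_g/2$, the quantity $\cL_g$ is the expected number of edges in group $g$. We assume throughout that $\cL'\ge1$. Limits are taken as $N\to\infty$, and $M$, $G$ and all parameters may depend on $N$ in any way. Some statements use the condition
\begin{equation}
\max_g b_g\le1-\eta\quad\text{for a fixed }\eta>0. \tag{B}\label{B}
\end{equation}
A restriction of this kind is needed for lower bounds, since a layer with all parameters in $\{0,1\}$ is not random.

\subsection{Two-sided bounds on the error}

Let $I(x,t)=(x+t)\log(1+t/x)-t$ for $x,t>0$, and let $I(0,t)=\infty$. Define the decreasing functions
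\begin{equation}
\Psi(t)=\sum_{g}\sum_{i}\exp\{-s_gI(\theta_i^{(g)},t)\},\qquad
\Pi(t)=\sum_gP\big(\Poi(\cL_g)\le t^{-2}\big), \label{PsiPi}
\end{equation}
and put $\Phi=\Psi+\Pi$.

\begin{thm}\label{thm:tail}
Consider model (\ref{model}) with any $N$, $M$, $G$, $\theta$ and $\beta$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that
\[
P(R>t)\le C\,\Phi(t/C)\qquad\text{for all }0<t\le1 .
\]
\item[(b)] Under (\ref{B}) there is a constant $c>0$, depending only on $\eta$, such that
\[
P(R>t)\ge c\,\min\{1,\Phi(t/c)\}\qquad\text{for all }0<t\le c .
\]
\end{enumerate}
\end{thm}

The two terms of $\Phi$ describe the two sources of error. The term $\Psi$ accounts for a node whose degree is far from its mean. The term $\Pi$ accounts for a group with so few edges that even a degree of one produces an estimate of order $t$.

Let $t_*$ be the unique solution of
\begin{equation}
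\Psi(t_*)=1/2 . \label{tstar}
\end{equation}
Unless some group is nearly empty, $t_*$ is the exact order of the error.

\begin{cor}\label{cor:rate}
Suppose $t_*\to0$ and $\cL'\ge16\log G$. Then $R=O_p(t_*)$. Under (\ref{B}), also $P(R>ct_*)\ge c/2$ for large $N$.
\end{cor}

The condition on $\cL'$ is vacuous in the single layer and SD models.

\subsection{Consistency in the single layer, SD and ID models}

\begin{cor}\label{cor:iff}
The conditions
\begin{equation}
\sum_g(b_g/2)^{\epsilon\sqrt{\cL_g}}\to0\ \text{ for every }\epsilon>0,\qquad
\sum_g\cL_g^{K}e^{-\cL_g}\to0\ \text{ for every }K\ge0 \label{crit}
\end{equation}
together imply $R\overset{p}{\to}0$. Under (\ref{B}) they are also necessary. In the single layer and SD models they reduce to $\cL_1\to\infty$, and then $\|\hat\beta-\beta\|_2=O_p(\cL_1^{-1/2})$.
\end{cor}

In the SD model, therefore, the requirement of $CMN\log N$ edges in total becomes the requirement that the total diverges. In the ID model, (\ref{crit}) holds whenever
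\begin{equation}
\cL'/\log^2(2M)\to\infty , \label{simple}
\end{equation}
a condition that does not involve $N$.

The hypothesis $\cL'\ge CN\log(MN)$ of \citet{pc16} implies (\ref{simple}) when $\log M=o(N)$. When $\log M$ is of order $N$, their constant $C$ has to be read as diverging. Indeed, for fixed $C$, the choice $\theta\equiv1/2$ and $M=\lceil e^{aN}\rceil$ with a small $a>0$ satisfies their hypothesis but violates the first condition in (\ref{crit}).

That example satisfies the second condition in (\ref{crit}), and the reverse can also happen. Take $M\to\infty$ identically distributed Erd\H{o}s--R\'enyi layers, with $M$ at most polynomial in $N$. The first condition holds as soon as $\cL'\to\infty$. The second holds exactly when $(\cL'-\log M)/\log\log M\to\infty$, so this is the consistency threshold for such layers.

\section{Limit laws of the error in sparse networks}

In sparse networks the unspecified constants can be removed. Index the parameters by $v=(g,i)$, and let
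\[
\sigma_v=t_*^{-1}\sqrt{\theta_v/s_g}.
\]
This is the approximate standard deviation of $\hat\theta_v$ in units of $t_*$. We show in the Appendix that every sequence of models has a subsequence with the following two properties.
\begin{enumerate}
\item[(i)] For each $j$, the $j$th largest of the $\sigma_v$ converges to a finite limit $\tau_j$.
\item[(ii)] For some $u_0\in[0,1]$, $\Psi(ut_*)$ tends to infinity for $0<u<u_0$ and stays bounded for $u>u_0$.
\end{enumerate}

\begin{thm}\label{thm:limit}
Assume (\ref{B}), (i), (ii), and
\begin{equation}
\max_g\frac1{s_g}\sum_i(\theta_i^{(g)})^2\to0,\qquad t_*\to0,\qquad t_*^2\cL'\to\infty,\qquad \frac{\cL'}{\log(2G)}\to\infty. \label{sparse}
\end{equation}
Then, with $Z_1,Z_2,\ldots$ independent standard normal variables,
\[
R/t_*\ \overset{d}{\to}\ \max\Big\{u_0,\ \sup_j\tau_j|Z_j|\Big\}.
\]
In particular, if (\ref{B}) and (\ref{sparse}) hold and $\max_v\sigma_v\to0$, then $R/t_*\overset{p}{\to}1$.
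\end{thm}

The first condition in (\ref{sparse}) is sparsity, and it holds if $\max_gb_g\to0$. The third says that the error is large compared with the spacing of the possible values of the estimator. In the limit, the constant $u_0$ comes from the bulk of the nodes and the Gaussian term comes from the hubs. Two single layer examples show both behaviors.

\paragraph{Equal degrees.} Let $\theta_i=\sqrt{d/N}$ with $1\le d=o(N)$. Then $t_*=u\sqrt{d/N}$, where $u$ solves $dI(1,u)=\log(2N)$, and $R/t_*\overset{p}{\to}1$. Explicitly,
\[
t_*\sim\sqrt{\frac{2\log N}{N}}\quad\text{if }d\gg\log N,\qquad\qquad
t_*\sim\frac{\log N}{\sqrt{dN}\,\log\log N}\quad\text{if $d$ is fixed}.
\]
This agrees with the classical theory of extreme degrees \citep[Chapter 3]{bol01}.

\paragraph{Power law degrees.} Let $\theta_i=b\,i^{-\alpha}$ with fixed $b,\alpha\in(0,1)$, so that $s=\sum_i\theta_i$ is of order $N^{1-\alpha}$. Fix $u>0$ and put $K=2/\alpha$. For large $N$, inequality (\ref{Ibounds}) below and the monotonicity of $(1+x/n)^n$ in $n$ give
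\[
e^{-u^2/(2b)}\le\Psi(u/\sqrt s)\le\sum_{i\ge1}\Big(1+\frac{u^2i^\alpha}{2bK}\Big)^{-K}<\infty .
\]
Hence $t_*$ is of order $s^{-1/2}$ and $u_0=0$. Theorem \ref{thm:limit} yields
\[
\sqrt{s/b}\;R\ \overset{d}{\to}\ \sup_j j^{-\alpha/2}|Z_j| .
\]
There is no logarithmic factor. The result includes $\alpha>1/2$, where the average degree tends to zero.

\section{Optimality of the degree estimators}

A worst case lower bound says little about a particular network, so we work at a fixed $\theta$ satisfying (\ref{B}). Put $h=\eta\min(t_*,1)/16$. Let $\mathcal N(\theta)$ consist of $\theta$ and the arrays obtained by adding $h$ to one of its coordinates.

\begin{thm}\label{thm:opt}
Assume (\ref{B}).
\begin{enumerate}
\item[(a)] Every estimator $\tilde\theta$, even one that depends on $\theta$ and $\beta$, satisfies
\[
\max_{\theta'\in\mathcal N(\theta)}P_{\theta'}\big(\|\tilde\theta-\theta'\|_\infty\ge h/2\big)\ge1/8 .
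\]
\item[(b)] If $t_*\to0$ and $\cL'\ge16\log G$, then $\|\hat\theta-\theta'\|_\infty=O_p(t_*)$ under $P_{\theta'}$, uniformly over $\theta'\in\mathcal N(\theta)$.
\end{enumerate}
\end{thm}

The estimator (\ref{est}) has no tuning parameter. Nevertheless, up to a constant, it does as well as a statistician who is told the whole array apart from a possible change in one unknown coordinate. Theorem \ref{thm:opt} also shows that (\ref{simple}) cannot be weakened by changing the estimator.

\begin{cor}\label{cor:edges}
Let $1\le\ell_g\le N^2/8$, and consider all arrays with $\cL_g\ge\ell_g$ for every $g$. Some estimator is consistent in the maximum norm, uniformly over this class, if and only if
\[
\sum_ge^{-\epsilon\sqrt{\ell_g}}\to0\qquad\text{for every }\epsilon>0,
\]
and in that case (\ref{est}) is such an estimator. When all $\ell_g$ equal $\ell$, the condition is $\ell/\log^2(2G)\to\infty$. The minimax rate in probability is then $\ell^{-1/4}\sqrt{\log(G\ell)}$, and (\ref{est}) attains it.
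\end{cor}

\section{Discussion, limitations, and conclusions}

The uniform error of the degree estimators is governed by the two sums in (\ref{PsiPi}). The number of nodes enters only through the parameter values, because nodes of small weight contribute little to $\Psi$. A growing average degree is therefore not needed for consistency. The advantage of sharing degrees can also be stated exactly. The SD model needs a diverging number of edges in all layers together, while the ID model in the worst case needs many more than $\log^2(2M)$ edges per layer.

\subsection*{Limitations}

The constants in Theorem \ref{thm:tail} are not optimized. Theorem \ref{thm:limit} excludes dense networks, and also networks so sparse that the discreteness of the degrees survives in the limit. Like the proofs of \citet{pc16}, ours assume that the degree parameters are at most one, although the SD model makes sense for some larger values. We also follow them in measuring absolute error. When all parameters are small, consistency in this sense is a weak property, and $t_*$ should be compared with the size of the parameters. Finally, we do not address the distribution of their likelihood ratio statistic for choosing between the two models.

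\section{Appendix}

\subsection{Preliminary lemmas}

In this subsection we consider one group and drop the index $g$. We write $\hat s=\sqrt{2L}$, and $\Psi_g$, $\Pi_g$ for the group's terms in (\ref{PsiPi}). An \emph{edge} $e$ is a pair $i\le j$ together with a layer. Its probability is $p_e\le b^2$, and $T$ is the number of edges present. With or without self-loops,
\begin{equation}
\theta_is-1\le Ek_i\le\theta_is,\qquad \cL-s/2\le EL\le\cL,\qquad |ET-\cL|\le bs/2,\qquad T\le\hat s^2\le2T. \label{means}
\end{equation}
The representations $I(x,t)=\int_0^t\log(1+u/x)\,du=\int_x^{x+t}(x+t-z)z^{-1}dz$ show that $I$ is decreasing in $x$, convex in $t$ and homogeneous of degree one, and that
\begin{equation}
\frac{t^2}{2(x+t)}\le\frac t2\log\Big(1+\frac tx\Big)\le I(x,t)\le\min\Big\{t\log\Big(1+\frac tx\Big),\frac{t^2}{2x}\Big\}. \label{Ibounds}
\end{equation}
By convexity,
\begin{equation}
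I(x,at)\ge aI(x,t)\quad\text{and hence}\quad\Psi(at)\le\Psi(t)^a\qquad\text{for }a\ge1. \label{scale}
\end{equation}
Since $s\ge\sqrt2$ and $P(\Poi(\mu)\le\mu/2)\le e^{-\mu/8}$, we also have
\begin{equation}
\Psi_g(1/s)\ge\sum_i\frac{\theta_i}{\theta_i+1/s}\ge\frac{s^2}{s+1}>\frac12,\qquad\quad
\Pi_g(t)\le e^{-s^2/16}\ \text{ for }t\ge2/s. \label{small}
\end{equation}
In particular $t_*\ge1/s_g$ for every $g$.

\begin{lem}\label{lem:conc}
Let $X_i=(k_i-Ek_i)/s$ and $r=\hat s/s-1$. For $t>0$ and $2/s\le\epsilon\le1$,
\[
P(|X_i|>t)\le2e^{-sI(\theta_i,t)},\qquad P(|r|>\epsilon)\le2e^{-\epsilon^2s^2/20}.
\]
Moreover, if $\hat s>0$, then for some $d_i\in[0,1/s]$,
\begin{equation}
\hat\theta_i-\theta_i=(X_i-d_i-\theta_ir)/(1+r). \label{decomp}
\end{equation}
\end{lem}

\begin{proof}
Let $Y$ be a sum of independent $[0,1]$-valued variables with $EY\le\mu$. The inequalities of Bennett and Bernstein \citep[Section 2.7]{blm13} give
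\[
P(|Y-EY|>x)\le2e^{-I(\mu,x)}\le2e^{-x^2/(2\mu+2x/3)}.
\]
Taking $Y=k_i$ proves the first bound. Since $|r|\le|L/\cL-1|$, the event $|r|>\epsilon$ implies $|L-EL|>\epsilon\cL/2$ by (\ref{means}). Taking $Y=L$ proves the second bound. Identity (\ref{decomp}) holds with $d_i=\theta_i-Ek_i/s$.
\end{proof}

\begin{lem}\label{lem:poi}
Suppose $b\le e^{-s}$. For $0\le j\le s^2$, the ratio $P(T=j)/P(\Poi(\cL)=j)$ lies between two positive absolute constants. For every set $F$ of edges, the probability that the edge set equals $F$ is at most $e^{1-\cL}\prod_{e\in F}2p_e$.
\end{lem}

\begin{proof}
The probability of $F$ is $Q\prod_{e\in F}p_e/(1-p_e)$, where $Q=\prod_e(1-p_e)$. With $\mu=ET$, we have $e^{-\mu/(1-b^2)}\le Q\le e^{-\mu}$. Summing over ordered $j$-tuples of distinct edges gives
\[
Q\,\frac{(\mu-jb^2)^j}{j!}\le P(T=j)\le Q\,\frac{\{\mu/(1-b^2)\}^j}{j!}.
\]
Here $b<1/4$. By (\ref{means}), the numbers $\mu-jb^2$, $\mu$ and $\mu/(1-b^2)$ all lie between $(1-2b)\cL$ and $(1+2b)\cL$. Both claims follow because $bs^2\le1$.
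\end{proof}

The next two lemmas concern the law $P_i$ obtained by replacing $\theta_i$ with $\theta_i+h$, where $h>0$. We write $\mathbf e_i$ for the $i$th unit vector. Other groups are independent of this one and are unchanged, so both lemmas also apply to the whole network.

\begin{lem}\label{lem:tilt}
Suppose $\theta_i>0$ and $\rho=1-b-h>0$. Let $\Lambda=\log(dP_i/dP)$ and $I_0=I(\theta_i,h)$. Then
\[
E_i\Lambda\le\Big(s+\frac{4+\sum_j\theta_j^2}{\rho}\Big)I_0,\qquad
\Var_i\Lambda\le\frac{32s(\theta_i+h)}{\rho^2h^2}\,I_0^2 .
\]
Every event $B$ with $P_i(B)\ge1/2$ satisfies $P(B)\ge\frac14\exp\{-sI(\theta_i,8h/\rho)\}$.
\end{lem}

\begin{proof}
Only the edges at $i$ change, from probability $p_e$ to $q_e\le1-\rho$. Such an edge contributes $\int_{p_e}^{q_e}(q_e-z)/\{z(1-z)\}\,dz$ to $E_i\Lambda$. For an edge to $j\ne i$ in layer $m$, put $w=\theta_j\beta_m$. Its contribution is at most $wI_0/(1-w)\le(w+w^2/\rho)I_0$. For a self-loop, the substitution $z=\beta_my^2$ bounds the contribution by $4\beta_mI_0/\rho$. Summing proves the first bound.

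The variable $\Lambda$ is affine in the edge indicators. The coefficient of $e$ is
\[
\int_{p_e}^{q_e}\frac{dz}{z(1-z)}\le\frac2\rho\log\Big(1+\frac h{\theta_i}\Big)\le\frac{4I_0}{\rho h},
\]
and the $q_e$ sum to at most $2s(\theta_i+h)$. This proves the second bound.

Finally, the first bound is at most $(s+4)I_0/\rho\le4sI_0/\rho$. The data processing inequality gives $E_i\Lambda\ge P_i(B)\log\{1/P(B)\}-\log2$. Hence $P(B)\ge\frac14e^{-8sI_0/\rho}$, and (\ref{scale}) finishes the proof.
\end{proof}

\begin{lem}\label{lem:couple}
For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. If $hs\ge C_\gamma$ and $\theta_i+h\le1$, the estimates $\hat\theta$ under $P$ and $\hat\theta'$ under $P_i$ can be coupled so that, with probability at least $1-\gamma$,
\[
\|\hat\theta'-\hat\theta-h\mathbf e_i\|_\infty\le C_\gamma(1+\|\hat\theta\|_\infty)\sqrt{h/s}.
\]
\end{lem}

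\begin{proof}
Generate both networks from the same uniform variables, so that the second is obtained from the first by adding edges at $i$. Let $\Delta$ be the vector of increases in degree. Each $\Delta_j$ is a sum of independent Bernoulli variables. Its mean is $h\theta_j$ for $j\ne i$, and $|E\Delta_i-hs|\le h$. Therefore $E\|\Delta-hs\mathbf e_i\|_2^2\le5hs$. Also $E(\hat s-s)^2\le s^{-2}E(2L-s^2)^2\le3$.

Put $K=\sqrt{8/\gamma}$. By Markov's inequality, with probability at least $1-\gamma$,
\[
\|\Delta-hs\mathbf e_i\|_\infty\le K\sqrt{hs}\qquad\text{and}\qquad|\hat s-s|\le K .
\]
If $hs\ge4K^2$, then on this event $\hat s'\ge\hat s\ge s/2$ and $\Delta_i\le2hs$. Since $\hat s'^2-\hat s^2\le2\Delta_i$, we get $\hat s'-\hat s\le4h$. The claim now follows from $h\le\sqrt{hs}$ and the identity
\[
\hat s'(\hat\theta'-\hat\theta-h\mathbf e_i)=(\hat s-\hat s')\hat\theta+(\Delta-hs\mathbf e_i)+h(s-\hat s')\mathbf e_i .\qedhere
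\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}

Let $f_g(t)$ be the probability that the error in group $g$ exceeds $t$. The groups are independent, so
\[
\tfrac12\min\Big\{1,\sum_gf_g(t)\Big\}\le P(R>t)\le\sum_gf_g(t).
\]
It therefore suffices to treat $G=1$. We write $f(t)=P(R>t)$.

\begin{proof}[Proof of (a)]
If $ts<16$, then $\Phi(t/16)>1/2$ by (\ref{small}) and there is nothing to prove. Let $ts\ge16$ and $\epsilon=\min\{1/2,t/(4b)\}$. By (\ref{decomp}), $R\le t$ whenever $\max_i|X_i|\le t/8$ and $|r|\le\epsilon$. Lemma \ref{lem:conc} gives
\[
f(t)\le2\Psi(t/8)+2e^{-\epsilon^2s^2/20}.
\]
If $t\le2b$, then $\epsilon^2s^2/20=t^2s^2/(320b^2)\ge sI(b,t)/160$ by (\ref{Ibounds}). If $t>2b$ and $b\ge e^{-10s/t}$, then $I(b,t)\le t\log(2/b)\le11s$, so $\epsilon^2s^2/20=s^2/80\ge sI(b,t)/880$. In both cases (\ref{scale}) gives $f(t)\le4\Psi(t/880)$.

It remains to treat $t>2b$ and $b<e^{-10s/t}$, where Lemma \ref{lem:poi} applies. Now $R>t$ forces $\hat\theta_i>t$, and so $k_i>t\sqrt T$, for some $i$. Since $t^{-2}\le s^2$, we have $P(T\le t^{-2})\le C\Pi(t)$.

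For $j>t^{-2}$, put $n=\lfloor t\sqrt j\rfloor+1$, so that $n-1\ge t\sqrt j/2$. The event $\{T=j,\ R>t\}$ is empty if $n>j$. Otherwise its edge set consists of $n$ edges at some node $i$ and $j-n$ further edges. Using $Ek_i\le\theta_is$ and $ET\le s^2$, we obtain
\begin{align*}
P(T=j,\ R>t)&\le e^{1-\cL}\sum_i\frac{(2\theta_is)^n}{n!}\,\frac{(2s^2)^{j-n}}{(j-n)!}
=e^{1-\cL}\frac{(2s^2)^j}{j!}\binom jn\sum_i\Big(\frac{\theta_i}s\Big)^n\\
&\le e^{1-\cL}\Big(\frac{4es^2}{j}\Big)^jb^{\,n-1}
\le e^{1-\cL}\,e^{4s\sqrt j}\,e^{-5s\sqrt j}.
\end{align*}
The last step uses $\log z\le\sqrt z$. The sum over $j$ is at most $Ce^{-\cL}\le C\Pi(t)$.
\end{proof}

\begin{proof}[Proof of (b)]
Constants in this proof depend only on $\eta$.

\emph{Step 1: the term $\Psi$ for $C_1/s\le t\le\eta/8$.} We change measure on disjoint events, as in Fano-type bounds \citep[Chapter 2]{tsy09}. Lemma \ref{lem:couple} lets us apply this device to the estimator at the single point $\theta$, with no need for independence of the degrees.

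Put $h=4t$, so that $\rho\ge\eta/2$ in Lemma \ref{lem:tilt}. The events
\[
B_i=\{\|\hat\theta-\theta-h\mathbf e_i\|_\infty<2t\}
\]
are disjoint, and each implies $R>t$. Suppose $f(t)\le1/4$. With probability at least $1/2$, both $R\le t$ and the bound of Lemma \ref{lem:couple} with $\gamma=1/4$ hold. On that event $\|\hat\theta\|_\infty\le1$, and the bound is less than $t$ if $C_1$ is large. Hence $P_i(B_i)\ge1/2$. Lemma \ref{lem:tilt}, summed over the $i$ with $\theta_i>0$, gives $f(t)\ge\Psi(64t/\eta)/4$. So, whether or not $f(t)\le1/4$,
\begin{equation}
f(t)\ge\tfrac14\min\{1,\Psi(64t/\eta)\}. \label{step1}
\end{equation}

\emph{Step 2: small $s$ and small $t$.} Suppose first that $s<8C_1/\eta$. Then $\mu=ET$ lies between $(s^2-s)/2>1/4$ and $s^2$. By (\ref{B}), $P(T=0)\ge e^{-\mu/\eta}$ and $P(T=1)\ge\mu e^{-\mu/\eta}$. We have $\|\hat\theta\|_\infty=0$ on the first event and $\|\hat\theta\|_\infty\ge2^{-1/2}$ on the second, so $R>1/3$ on one of them. Thus $f(1/3)$ is bounded below, which proves (b) in this case.

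From now on let $s\ge8C_1/\eta$, so that (\ref{step1}) holds at $t=C_1/s$. We claim that $f(1/(4s))$ is bounded below. If $bs\ge1/5$, this follows from (\ref{step1}), because $\Psi(64C_1/(\eta s))\ge\exp\{-I(1/5,64C_1/\eta)\}$. If $bs<1/5$, consider the event $|r|\le1/2$, which has probability at least $1/2$ when $C_1$ is large. On it, some $\hat\theta_i$ is at least $1/\hat s\ge2/(3s)$, and so $R>1/(4s)$. This proves the claim.

For $1/(4s)\le t\le C_1/s$ we use $f(t)\ge f(C_1/s)$ and $C_1/s\le4C_1t$. Together these bounds give constants $c_1>0$ and $C_2\ge1$ such that
\begin{equation}
f(t)\ge c_1\min\{1,\Psi(C_2t)\}\qquad\text{for all }0<t\le\eta/8. \label{step2}
\end{equation}

\emph{Step 3: the term $\Pi$.} Let $t\le\eta/8$ be so small that $u=C_2t\le1/32$. We show that $f(t)\ge c_2\Pi(2u)$. If $us\le1$, this follows from (\ref{step2}) and (\ref{small}). If $us>1$ and $I(b,u)\le s/16$, then $\Pi(2u)\le e^{-s^2/16}\le\Psi(u)$, and (\ref{step2}) applies again.

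In the remaining case, (\ref{Ibounds}) gives $\log(1+u/b)>s/(16u)\ge2s$, so $b\le\min\{e^{-s},u/4\}$. Since $\cL\ge1$, a $\Poi(\cL)$ variable is at least as likely to equal one as zero. Lemma \ref{lem:poi} therefore gives $P(1\le T\le(2u)^{-2})\ge c_2\Pi(2u)$. On this event some $\hat\theta_i$ is at least $(2T)^{-1/2}\ge\sqrt2u$, and so $R>u\ge t$.

Averaging the bound of Step 3 with (\ref{step2}) proves (b).
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:rate} and \ref{cor:iff}}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Since $t_*\ge1/s_g$ for all $g$, we have $\cL'\to\infty$. For $a\ge2$, (\ref{scale}) and (\ref{small}) give
\begin{equation}
\Phi(at_*)\le2^{-a}+Ge^{-\cL'/8}\le2^{-a}+e^{-\cL'/16}. \label{decay}
\end{equation}
Apply Theorem \ref{thm:tail}(a) at $t=Cat_*$ and Theorem \ref{thm:tail}(b) at $t=ct_*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
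By Theorem \ref{thm:tail}, it is enough to show that (\ref{crit}) is equivalent to $\Phi(t)\to0$ for all $t\in(0,1]$. Because $\cL_g\ge1$, the second condition in (\ref{crit}) is equivalent to $\Pi(t)\to0$ for all such $t$. It implies $\cL'\to\infty$.

By (\ref{Ibounds}), $e^{-2I(x,t)/t}\le x/t$. So for $4/s\le t\le1$ we have $e^{-sI(\theta_i,t)}\le(\theta_i/t)e^{-sI(b,t)/2}$. Combining this with (\ref{Ibounds}) and $(2/b)^{t/2}\le1+t/b\le2/b$ gives
\begin{equation}
(b/2)^{ts}\le\Psi_g(t)\le s^2(b/2)^{t^2s/8}. \label{sandwich}
\end{equation}
For fixed $t$ and large $s$, the right side is at most $(b/2)^{t^2s/16}$. Thus, when $\cL'\to\infty$, the first condition in (\ref{crit}) is equivalent to $\Psi(t)\to0$ for all $t$. For $G=1$, both conditions hold exactly when $\cL_1\to\infty$.

In the SD model put $\xi_m=L^{(m)}-EL^{(m)}$. These variables are independent, and their variances sum to at most $\cL_1$. Since $EL^{(m)}=\beta_mEL_1$, we have $L_1(\hat\beta-\beta)=\xi-\beta\sum_m\xi_m$. The right side has Euclidean norm $O_p(\cL_1^{1/2})$, and $L_1/\cL_1\overset{p}{\to}1$.
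\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{proof}
Let $S=\min_gs_g$, so that $St_*\to\infty$. For $v=(g,i)$, put $\psi_v(u)=\exp\{-s_gI(\theta_v,ut_*)\}$. By (\ref{Ibounds}),
\begin{equation}
\exp\Big\{-\frac{u^2}{2\sigma_v^2}\Big\}\le\psi_v(u)\le\exp\Big\{-\frac{u^2}{2\{\sigma_v^2+u/(St_*)\}}\Big\}. \label{psi}
\end{equation}
Since $\sum_v\psi_v(1)=1/2$, the $j$th largest $\sigma_v^2$ is at most $1/(2\log2j)$. A diagonal argument over $j$ and over rational $u$ now shows that (i) and (ii) always hold along a subsequence.

Let $V_J$ be the set of indices with $\theta_v>0$ that remain after removing the $J$ indices with the largest $\sigma_v$. Then $\zeta_J=\max_{v\in V_J}\sigma_v^2+1/(St_*)$ satisfies $\zeta_J\le1/(2\log2J)+o(1)$.

\emph{Step 1: the denominator.} Fix $\epsilon\in(0,1/2)$. By Lemma \ref{lem:conc} and (\ref{Ibounds}), for large $N$,
\[
P\big(|r_g|>\epsilon\min\{1,t_*/b_g\}\big)\le2e^{-\epsilon^2S^2/20}+2\big(e^{-s_gI(b_g,t_*)}\big)^{\epsilon^2S/10}.
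\]
The sum over $g$ tends to zero, by (\ref{sparse}) and $\Psi(t_*)=1/2$. Lemma \ref{lem:conc} and (\ref{scale}) also give $\max_v|X_v|=O_p(t_*)$. Hence, by (\ref{decomp}),
\begin{equation}
\max_v|\hat\theta_v-\theta_v-X_v|=o_p(t_*). \label{lin}
\end{equation}

\emph{Step 2: levels $u>u_0$.} For fixed $J$, the variables $X_v/t_*$ at the $J$ removed indices converge jointly to $(\tau_jZ_j)_{j\le J}$. To see this, delete the edges among these nodes. Their expected number is at most $J^2$, which is negligible compared with $St_*$, and the remaining degrees are independent. If $\tau_j=0$, use $\Var(X_v/t_*)\le\sigma_v^2$. If $\tau_j>0$, then $\theta_vs_g=(\sigma_vs_gt_*)^2\to\infty$, and $\Var k_v\sim\theta_vs_g$ by the first condition in (\ref{sparse}). Lindeberg's theorem applies.

For the other indices, take $u'\in(u_0,u)$. Lemma \ref{lem:conc} and (\ref{scale}) give
\[
P\Big(\max_{v\in V_J}|X_v|>ut_*\Big)\le2\Psi(u't_*)\max_{v\in V_J}\psi_v(u')^{u/u'-1}.
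\]
By (ii) and (\ref{psi}), this tends to zero as $N\to\infty$ and then $J\to\infty$. Therefore
\[
P\big(\max_v|X_v|\le ut_*\big)\to P\big(\sup_j\tau_j|Z_j|\le u\big).
\]

\emph{Step 3: levels $0<u<u_0$.} We show that $P(R\le ut_*)\to0$. Suppose instead that it is at least $4\gamma>0$ along a subsequence. Choose $\epsilon>0$ with $u+3\epsilon<u_0$, and put $h=(u+2\epsilon)t_*$. Let $B_v$ be the event that $v$ is the only index at which $|\hat\theta-\theta|$ exceeds $(u+\epsilon)t_*$. These events are disjoint. Below, $J$ is a large fixed integer, $N$ is large, and all bounds are uniform over $v\in V_J$.

By (\ref{lin}) and Chebyshev's inequality, $P(|\hat\theta_v-\theta_v|>\epsilon t_*/2)\le\gamma$. On $\{R\le ut_*\}$, the bound in Lemma \ref{lem:couple} is $o(t_*)$. It follows that $P_v(B_v)\ge2\gamma$.

Put $D_v=s_gI(\theta_v,h)$ and $\lambda=(u+3\epsilon)/(u+2\epsilon)>1$. Lemma \ref{lem:tilt} and (\ref{sparse}) give
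\[
E_v\Lambda\le(1+o(1))D_v,\qquad \Var_v\Lambda\le128\,\zeta_JD_v^2/(\eta u)^2 .
\]
By Chebyshev's inequality, $P_v(\Lambda>\lambda D_v)\le\gamma$. Using (\ref{scale}),
\[
P(B_v)\ge e^{-\lambda D_v}P_v(B_v,\ \Lambda\le\lambda D_v)\ge\gamma\,\psi_v(u+3\epsilon).
\]
Summing over $V_J$ gives $1\ge\gamma\{\Psi((u+3\epsilon)t_*)-J\}$, which contradicts (ii).

Steps 2 and 3 together with (\ref{lin}) prove the convergence in distribution. Finally, suppose $\max_v\sigma_v\to0$. Then $\max_v\psi_v(1)\to0$ by (\ref{psi}). For $u<1$, (\ref{scale}) gives
\[
\Psi(ut_*)\ge\sum_v\psi_v(1)^u\ge\tfrac12\big\{\max_v\psi_v(1)\big\}^{u-1}\to\infty .
\]
So (i) and (ii) hold with all $\tau_j=0$ and $u_0=1$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:opt} and Corollary \ref{cor:edges}}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(a) The events $B_v=\{\|\tilde\theta-\theta-h\mathbf e_v\|_\infty<h/2\}$ are disjoint, and each implies $\|\tilde\theta-\theta\|_\infty\ge h/2$. If $P_v(B_v)<1/2$ for some $v$, we are done. Otherwise apply Lemma \ref{lem:tilt}, in which $\rho\ge\eta/2$ and so $8h/\rho\le t_*$. It gives
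\[
P_\theta(\|\tilde\theta-\theta\|_\infty\ge h/2)\ge\sum_vP_\theta(B_v)\ge\Psi(t_*)/4=1/8 .
\]

(b) Passing from $\theta$ to $\theta+h\mathbf e_v$ increases $s_g$, so no term of $\Phi$ increases except possibly the term of $\Psi$ indexed by $v$. Put $x=\max\{\theta_v,t_*\}$. We have $s_gI(\theta_v,t_*)\ge\log2$ and $s_gI(t_*,t_*)=s_gt_*(2\log2-1)\ge1/3$. For $a\ge2$, homogeneity and (\ref{scale}) give
\[
s_gI(\theta_v+h,at_*)\ge s_gI(2x,at_*)\ge as_gI(x,t_*)\ge a/3 .
\]
So (\ref{decay}) holds at every $\theta'\in\mathcal N(\theta)$ with the extra term $e^{-a/3}$. Now apply Theorem \ref{thm:tail}(a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edges}]
The stated condition implies (\ref{crit}) along every sequence of arrays in the class, which proves sufficiency.

For necessity, put $S_g=\sqrt{2\ell_g}\le N/2$. In group $g$, give $\lceil2S_g\rceil$ nodes the parameter $1/2$ and the others zero. Then (\ref{B}) holds with $\eta=1/2$, the set $\mathcal N(\theta)$ lies in the class, and (\ref{Ibounds}) gives
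\begin{equation}
\Psi(t)\ge\sum_g2S_ge^{-2S_gt^2}. \label{hard}
\end{equation}
If a uniformly consistent estimator exists, then $t_*\to0$ by Theorem \ref{thm:opt}(a). Hence $\Psi(t)\le2^{-t/t_*}\to0$ for every fixed $t$, and the condition follows from (\ref{hard}).

Now let all $S_g$ equal $S$. The condition says that $Ge^{-\epsilon S}\to0$ for every $\epsilon>0$, which is equivalent to $S/\log(2G)\to\infty$. By (\ref{hard}), $t_*^2\ge\log(4GS)/(2S)$, and Theorem \ref{thm:opt}(a) gives the lower bound on the rate. For the upper bound take $t=6\sqrt{\log(GS)/S}$, which tends to zero. For large $N$, the function $s^22^{-t^2s/8}$ is decreasing on $s\ge S$. So (\ref{sandwich}) and (\ref{small}) give, uniformly over the class,
\[
\Phi(t)\le GS^2(GS)^{-3}+Ge^{-S^2/16}\to0 .
\]
Theorem \ref{thm:tail}(a) completes the proof.
\end{proof}

\end{document}
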